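# Phase transitions in the optimal bidirectional estimator of free energy differences for independent particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest worst-case error with which a free energy difference can be estimated from $M_F$ forward and $M_R$ reverse measurements of the total work is determined asymptotically. The work is assumed to be a sum of a known, large number $N$ of independent contributions whose distributions are unknown. For identical particles with bounded work and polynomial sample sizes, the error per particle jumps whenever $M_F$ or $M_R$ crosses a positive integer power of $N$. Between these transitions it tends to the error of a best rational approximation of the exponential function. Forward measurements set the degree of the numerator, and reverse measurements that of the denominator. An accuracy of $k_BT$ becomes possible when $\log(M_FM_R)$ crosses $\log^2N/\log\log N$. For non-identical particles with bounded work, and for a neighborhood of the gamma work distribution of adiabatic compression, the threshold is an explicit curve on the scale $\log^2N$. The lower bounds hold for every estimator and are matched by upper bounds.

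## I. Introduction

An experiment on a large system samples a narrow window of fluctuations around typical behavior. The free energy difference given by the Jarzynski equality [1] depends on fluctuations far outside this window [2]. When an estimate fails, one may therefore ask whether the information is absent from the data or is merely unused.

The failure of the Jarzynski estimator is well understood. Palassini and Ritort [3] related its bias to the random energy model. Suárez, Silbey and Oppenheim [4] worked out this relation for the sudden compression of an ideal gas and the adiabatic compression of a dilute gas. They found a continuous transition at a sample size exponential in the number of particles, and linked it to the emergence of an arrow of time. Chatterjee and Diaconis [5] proved a general threshold of this kind for importance sampling.

When the reverse process can also be run, Bennett's estimator [6] is optimal in the large-sample limit [7]. The best division of effort between the two directions is known in that limit [8]. However, the method requires the forward and reverse samples to overlap, which again has an exponential cost. Block and Shetty [9] recently proved lower bounds for general one-sided estimators, and Micaletto [10] for estimators that use several ensembles. The alternatives used in those bounds need not be sums of $N$ independent terms. The bounds therefore leave open what is possible for systems like those of Ref. [4].

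In this work we answer that question for three classes of work distributions built around the two physical examples of Ref. [4]. For identical particles with bounded work, the single continuous transition is replaced by an infinite grid of discontinuous ones, and we find the limiting error in every cell. For all three classes we obtain, to leading order, the exact trade-off between forward and reverse measurements at the threshold for an accuracy of $k_BT$. We know of no earlier sharp bounds for the bidirectional problem in these classes.

Several ingredients have precedents:

- Hummer and Szabo [11] combined cumulants from the two end states by polynomial interpolation.
- Duval [12] showed that macroscopic increments of a compound Poisson process can fail to distinguish jump laws with equal low moments. Roots of empirical transforms are used for grouped data in Ref. [13].
- The duality between moment matching and polynomial approximation is a standard source of lower bounds [14]. Here it takes a rational form.
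- Continuation through a zero-free region underlies Barvinok's method [15].
- Nearly indistinguishable sums of Bernoulli variables were built from Chebyshev polynomials in Ref. [16]. Appendix D contains a two-point analogue.

Section II defines the problem, and Section III gives the two statistical tools. Section IV presents the results, which are discussed in Section V. The proofs are in the appendices.

## II. Forward and reverse work measurements

Energies are in units of $k_BT$. For a measure $\mu$ we write

$$Z_\mu(z)=\int e^{-zw}\,d\mu(w),\qquad d\tilde\mu=\frac{e^{-w}\,d\mu}{Z_\mu(1)}.$$

The tilting $\mu\mapsto\tilde\mu$ commutes with convolution. Let $P$ be the law of the forward work $W$, and put $\psi=N^{-1}\log Z_P$. The Jarzynski equality reads $\Delta F=-N\psi(1)$. By the Crooks relation [17], minus the reverse work has law $\tilde P$.

The data are $M_F$ values drawn from $P$ and $M_R$ values drawn from $\tilde P$, all independent and free of instrumental noise. The observer knows $N$ and a class $\mathcal C$ that contains $P$. The quantity of interest is the minimax error

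$$\mathcal R=\inf_{\widehat{\Delta F}}\ \sup_{P\in\mathcal C}\ \mathbb E\,\big|\widehat{\Delta F}-\Delta F\big|,$$

where the infimum is over all functions of the data. It is nonincreasing in $M_F$ and in $M_R$. We study three classes, whose parameters are fixed and known.

**Ideal gas, $\mathcal I$.** Here $P=\mu^{*N}$, where $\mu$ is any probability law on $[0,\epsilon]$. This describes the sudden application of a potential of unknown shape and height at most $\epsilon$. The step potential of Ref. [4] gives the law with equal masses at $0$ and $\epsilon$.

**Ideal mixture, $\mathcal M$.** Here $P=\mu_1*\cdots*\mu_N$, with arbitrary laws $\mu_i$ on $[0,\epsilon]$.

**Neighborhood of adiabatic compression, $\mathcal G$.** Let $\gamma_A$ be the gamma law with shape $A$ and scale $\alpha=(V_0/V_1)^{2/d}-1>0$, where $d\ge3$. Slow adiabatic compression of a dilute gas from $V_0$ to $V_1$ gives $P=\gamma_{d/2}^{*N}$ [18]. The class consists of all $P=\mu^{*N}$ with $\mu\le2\gamma_{d/2}$ as measures.

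It is useful to recall how the usual estimators behave. Fix a nondegenerate $\mu$ on $[0,\epsilon]$, and let $m_F>m_R$ be the means of $\mu$ and $\tilde\mu$. Suppose that $1\le M_F,M_R\le e^{o(N)}$. By Hoeffding's inequality, with probability tending to one, all forward values are $Nm_F+o(N)$ and all reverse values are $Nm_R+o(N)$. Every measurement thus reveals its direction in time.

The Jarzynski estimator then returns $Nm_F+o(N)$. Balancing the exponential orders of the two sides of Bennett's equation gives $N(m_F+m_R)/2+o(N)$. In general both errors are of order $N$. All the thresholds found below lie in this range of sample sizes.

## III. Information carried by typical work values

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the class and on parameters that are explicitly held fixed.

Let $\psi_j$ and $\tilde\psi_j$ be the Taylor coefficients of $\psi$ at $0$ and at $1$. Up to signs and factorials, they are the forward and reverse cumulants per particle.

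**Lemma 1.** *In each of the three classes, and for $2\le k\le N$, the forward data yield estimates $\hat\psi_j$ such that*

$$\mathbb E\max_{1\le j\le k}|\hat\psi_j-\psi_j|\le C^k\,(N/k)^{(k-2)/2}\,M_F^{-1/2}.$$

*The same holds for the $\tilde\psi_j$, with the reverse data and $M_R$.*

For lower bounds we use the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation. Its square is subadditive over independent observations and is at most the $\chi^2$ divergence [19]. Le Cam's two-point argument therefore gives, for any $P,P^\sharp\in\mathcal C$,

$$\mathcal R\ge\frac{|\Delta F-\Delta F^\sharp|}{2}\left[1-\sqrt{M_FH^2(P,P^\sharp)+M_RH^2(\tilde P,\tilde P^\sharp)}\right].\tag{1}$$

Convolution does not increase $H$. Replacing factors one at a time, we obtain for any probability laws

$$H\big(\rho*\nu^{*G},\ \rho*(\nu^\sharp)^{*G}\big)\le G\,H(\rho*\nu,\ \rho*\nu^\sharp).\tag{2}$$

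The next lemma shows how a large background hides a change in one factor. Its proof is the variance calculation for degenerate $U$-statistics [20].

**Lemma 2.** *Let $\kappa,\nu,\nu^\sharp$ be probability laws with bounded support. Let $\chi$ be a bounded real function with $\int\chi\,d\kappa=0$ and $\int\chi^2d\kappa\le v$, and put $y=Z_{\chi\kappa}/Z_\kappa$. Suppose that*

$$Z_{\nu^\sharp}-Z_\nu=Z_\omega\sum_{j=k+1}^m g_j\,y^j$$

*for real $g_j$ and a measure $0\le\omega\le\nu$. Then, for every integer $D\ge m$,*

$$H^2(\kappa^{*D}*\nu,\ \kappa^{*D}*\nu^\sharp)\le (m/D)^{k+1}\sum_j g_j^2\,v^j.$$

The difficulty in using (1) is that $\tilde P$ is determined by $P$. A single perturbation must be invisible both before and after tilting, and must still change the normalizing constant of the tilt.

## IV. Phase transitions in the optimal estimator

### A. Ideal gas compression with polynomially many measurements

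Define

$$E_{k,l}=\inf_{p,q}\ \max_{0\le w\le\epsilon}\left|w+\log\frac{p(w)}{q(w)}\right|,$$

where $p$ and $q$ are polynomials of degrees at most $k$ and $l$ that are positive on $[0,\epsilon]$. This is the least logarithmic error of a rational approximation to $e^{-w}$. We write $x\ll y$ for $x/y\to0$.

**Theorem 1.** *Consider the class $\mathcal I$ and fix integers $k,l\ge2$. If $N\to\infty$ with*

$$N^{k-2}\ll M_F\ll N^{k-1},\qquad N^{l-2}\ll M_R\ll N^{l-1},$$

*then*

$$\mathcal R/N\to E_{k,l}.$$

*If instead $M_R=0$, the limit is $E_{k,0}$. The numbers $E_{k,l}$ are positive and strictly decreasing in each index.*

The proof is in Appendix B. In the plane with coordinates $\log M_F/\log N$ and $\log M_R/\log N$, the limiting error is constant on each open unit square and jumps across every edge between squares. In particular, every estimator with polynomially many measurements has an extensive worst-case error.

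### B. Ideal gas compression beyond the polynomial regime

The next result holds uniformly in the degrees. It is proved in Appendix C.

**Theorem 2.** *Consider the class $\mathcal I$. There are $c,C>0$, depending only on $\epsilon$, such that the following holds for all integers $k,l\ge2$ with $n=k+l+1\le N$.*

*(i) If $M_F\le n^{2n}(N/n)^{k-1}$ and $M_R\le n^{2n}(N/n)^{l-1}$, then $\mathcal R\ge N(c/n)^n$.*

*(ii) If $M_F\ge n^{2n}(N/n)^{k-2}$ and $M_R\ge n^{2n}(N/n)^{l-2}$, then $\mathcal R\le N(C/n)^n$.*

*For $M_R=0$, both statements hold with $l=0$ and the conditions on $M_R$ omitted.*

Put $L=\log^2N/\log\log N$, and suppose that $\log M_F\sim aL$ and $\log M_R\sim bL$ with $a,b>0$. Apply the theorem with $(k,l)\sim(1\pm\eta)(a,b)\log N/\log\log N$ and let $\eta\to0$. This gives

$$\mathcal R=N^{1-a-b+o(1)}.\tag{3}$$

The same argument applies to $M_R=0$, with $b=0$. The reflection $w\mapsto\epsilon-w$ exchanges the two directions, so $M_F=0$ is covered as well. By monotonicity, for every fixed $\eta>0$,

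$$\mathcal R\to\begin{cases}\infty,&\log(M_FM_R)\le(1-\eta)L,\\ 0,&\log(M_FM_R)\ge(1+\eta)L,\end{cases}\qquad M_F,M_R\ge1.$$

At this order only the product $M_FM_R$ matters. Running both directions takes the square root of the cost.

The theorem also covers the range up to the exponential scale. Let $\log M=N^{\theta+o(1)}$ with $0<\theta<1$. Then

$$\mathcal R=\begin{cases}M^{-2\theta/(1+3\theta)+o(1)},&M_F=M_R=M,\\ M^{-\theta/(1+\theta)+o(1)},&M_F=M,\ M_R=0.\end{cases}\tag{4}$$

For the first line, take $k=l$ and $n\sim2(1\pm\eta)\log M/[(1+3\theta)\log N]$. For the second, take $l=0$ and $n\sim(1\pm\eta)\log M/[(1+\theta)\log N]$. In both cases $\log n\sim\theta\log N$. Both exponents tend to the Monte Carlo value $1/2$ as $\theta\to1$, which is the scale of the transition in Ref. [4].

### C. Mixtures and adiabatic compression

In the other two classes the product rule fails. Set

$$\lambda=\frac\epsilon4\ \text{ for }\mathcal M,\qquad \lambda=\frac12\log(1+\alpha)=\frac1d\log\frac{V_0}{V_1}\ \text{ for }\mathcal G,$$

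and define

$$\Phi_\lambda(a,b)=\inf_{0<t<\lambda}\big[a\log\coth t+b\log\coth(\lambda-t)\big].$$

**Theorem 3.** *Consider the class $\mathcal M$ or $\mathcal G$. If $\log M_F\sim a\log^2N$ and $\log M_R\sim b\log^2N$ with $a,b>0$, then*

$$\mathcal R=N^{1-\Phi_\lambda(a,b)+o(1)}.$$

*If $M_R=0$, the same holds with $b=0$.*

The proof is in Appendix D. The phase boundary is the curve $\Phi_\lambda(a,b)=1$. The variable $t$ labels the tilted ensembles between $P$ and $\tilde P$, and the error is set by the ensemble about which the two samples jointly say least. For $a,b>0$ one has $\Phi_\lambda(a,b)>\Phi_\lambda(a+b,0)$, so the second direction now saves more than a square root.

The hard instances are close to the examples of Ref. [4]. For $\mathcal G$, one of the two is exactly the gamma law. For $\mathcal M$, both have single-particle work $0$ or $\epsilon$, with probabilities that vary between particles.

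The upper bound for $\mathcal M$ uses only that $0\le W\le N\epsilon$ and that $Z_P$ has no zeros in $|\operatorname{Im}z|<\pi/\epsilon$. The theorem therefore also holds for the larger class of all systems, interacting or not, with these two properties.

**Table I.** Leading-order value of $\log M$ at which the minimax error changes from diverging to vanishing. For the Jarzynski estimator in the examples of Ref. [4], the transition is at $\log M$ proportional to $N$.

| Class | $M_F=M,\ M_R=0$ | $M_F=M_R=M$ |
|---|---|---|
| $\mathcal I$ | $\log^2N/\log\log N$ | $\log^2N/(2\log\log N)$ |
| $\mathcal M$, $\mathcal G$ | $\log^2N/\log\coth\lambda$ | $\log^2N/[2\log\coth(\lambda/2)]$ |
| $\mathcal G$ with $d=3$, $V_0/V_1=4$ | $1.19\log^2N$ | $0.34\log^2N$ |

## V. Discussion and conclusions

The Jarzynski and Bennett estimators succeed when the data contain trajectories whose direction in time is ambiguous or misleading. For independent particles, estimation does not require such trajectories. The small non-Gaussian features of typical fluctuations determine the free energy with far fewer than exponentially many measurements. The lower bounds show where this improvement stops. In all three classes the cost remains superpolynomial, even when both directions are available.

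These results are asymptotic and concern the worst case over a class. A known parametric form of the work distribution can make estimation much easier. We have not determined the error exactly on the transition lines, and we have not treated instrumental noise or general interactions. The sample sizes in Table I are still very large for macroscopic $N$, so they are limits of principle rather than practical prescriptions.

## Appendix A: Proofs of the lemmas

**Analyticity.** For $\mathcal I\subset\mathcal M$, let $\Omega$ be the strip $|\operatorname{Im}z|<\pi/\epsilon$. For a law $\mu$ on $[0,\epsilon]$ and $z=x+iy\in\Omega$,

$$\operatorname{Re}\big[e^{i\epsilon y/2}Z_\mu(z)\big]=\int e^{-xw}\cos\big(y(w-\epsilon/2)\big)\,d\mu>0.$$

Hence $\psi$ is analytic in $\Omega$. Since $\psi(0)=0$ and $\operatorname{Re}\psi\le\epsilon|z|$, the Borel–Carathéodory inequality bounds $\psi$ on each compact subset of $\Omega$, uniformly in $P$ and $N$.

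For $\mathcal G$, let $\Omega$ be the half-plane $\operatorname{Re}z>-1/\alpha$. The functions $Z_\mu$ are analytic there and uniformly bounded on compact subsets. Jensen's inequality gives $Z_\mu\ge e^{-\alpha d}$ on $[0,1]$.

In every class there are thus constants $r_0\le1$ and $C_0$ such that $\psi$ is analytic, with $|\psi|\le C_0$, within distance $r_0$ of $[0,1]$.

**Proof of Lemma 1.** Let $\hat Z(z)$ be the sample mean of $e^{-zW}$. Let $\hat\psi_j$ be the $j$th Taylor coefficient of $N^{-1}\log\hat Z$ at $0$, clipped to the interval $[-C_0r_0^{-j},C_0r_0^{-j}]$, which contains $\psi_j$.

Put $U=\hat Z/Z_P-1$ and $r=(r_0/8)\sqrt{k/N}$. For $|z|=2r$,

$$\mathbb E|U(z)|^2\le M_F^{-1}\exp\big\{N[\psi(2\operatorname{Re}z)-2\operatorname{Re}\psi(z)]\big\}\le C^k/M_F,$$

because the linear terms in the exponent cancel. By Cauchy's formula, $S=\max_{|z|\le r}|U|$ satisfies $\mathbb ES\le C^kM_F^{-1/2}$.

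If $S\le1/2$, then $|\log(1+U)|\le2S$ on $|z|\le r$, so $|\hat\psi_j-\psi_j|\le2Sr^{-k}/N$ for $j\le k$. If $S>1/2$, the clipping gives $|\hat\psi_j-\psi_j|\le4C_0Sr_0^{-k}$. Both bounds are at most $C^k(N/k)^{(k-2)/2}S$. For the reverse data, replace $\psi(z)$ by $\psi(1+z)-\psi(1)$. ∎

**Proof of Lemma 2.** Take independent $X_1,\dots,X_D\sim\kappa$ and $Y\sim\nu$, and let $S$ be their sum. Put

$$\Lambda=\frac{d\omega}{d\nu}(Y)\sum_jg_j\binom Dj^{-1}\sum_{|I|=j}\ \prod_{i\in I}\chi(X_i),$$

where $I$ runs over subsets of $\{1,\dots,D\}$. Then $\mathbb E[\Lambda e^{-zS}]=Z_\kappa^D\,(Z_{\nu^\sharp}-Z_\nu)$. The likelihood ratio of the two laws is therefore $1+\mathbb E[\Lambda\mid S]$, and their $\chi^2$ divergence is at most $\mathbb E\Lambda^2$.

Products over distinct sets $I$ are orthogonal, so $\mathbb E\Lambda^2\le\sum_jg_j^2v^j/\binom Dj$. Finally, $\binom Dj\ge(D/j)^j\ge(D/m)^{k+1}$ for $k<j\le m$. ∎

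## Appendix B: The rational approximation problem

This appendix proves Theorem 1. The indices $k$ and $l$ are fixed. When $M_R=0$, take $l=0$ and omit the reverse data.

**Upper bound.** Take admissible $p,q$ with maximum error $E$. Then

$$\frac{\int p\,d\mu}{\int q\,d\tilde\mu}=Z_\mu(1)\,\frac{\int p\,d\mu}{\int qe^{-w}\,d\mu}\in Z_\mu(1)\,[e^{-E},e^{E}].$$

The two integrals on the left are polynomials in $\psi_1,\dots,\psi_k$ and in $\tilde\psi_1,\dots,\tilde\psi_l$, respectively. By Lemma 1 they can be estimated with mean error $o(1)$, uniformly in $\mu$. Clip the estimates to the ranges of $p$ and $q$, and return $-N$ times the logarithm of their ratio. This gives $\limsup\mathcal R/N\le E$.

**Two systems with matching moments in both directions.** Fix $0<E<E_{k,l}$; the positivity of $E_{k,l}$ is shown below. To strictly positive continuous functions $\rho,\rho^\sharp$ on $[0,\epsilon]$, associate the linear functional

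$$(p,q)\mapsto\int(p-e^{-E-w}q)\,\rho\,dw+\int(e^{E-w}q-p)\,\rho^\sharp\,dw$$

on pairs of real polynomials of degrees at most $k$ and $l$. These functionals form a convex set in a finite-dimensional space.

Suppose that this set does not contain zero. By separation, some $(p,q)\ne(0,0)$ makes all the functionals nonnegative. Hence

$$e^{-E-w}q\le p\le e^{E-w}q\quad\text{on }[0,\epsilon].$$

Both polynomials are then nonnegative, neither vanishes identically, and they have the same zeros in $[0,\epsilon]$ with the same multiplicities. Canceling these zeros, and changing both signs if necessary, gives an admissible pair with error at most $E$. This contradicts $E<E_{k,l}$.

Some pair $\rho,\rho^\sharp$ therefore gives the zero functional. Taking $(p,q)=(1,0)$ shows that they have equal masses, so we may normalize them to probability laws $\mu,\mu^\sharp$. Taking $q=0$ shows that these laws share their first $k$ moments. Taking $p=0$ shows that $Z_\mu(1)=e^{2E}Z_{\mu^\sharp}(1)$ and that the tilted laws share their first $l$ moments. In particular, $|\Delta F-\Delta F^\sharp|=2NE$.

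**Indistinguishability.** We use the Edgeworth expansion for densities [21, Sec. XVI.2, Theorem 2]. Consider a law with bounded support and bounded density, so that its characteristic function is square integrable. For each fixed $r$, the density of the standardized sum of $N$ copies satisfies

$$f_N(x)=\phi(x)\Big[1+\sum_{j=3}^rN^{1-j/2}Q_j(x)\Big]+o(N^{1-r/2})$$

uniformly in $x$. Here $\phi$ is the standard normal density, and the polynomial $Q_j$ depends only on the first $j$ moments.

The laws $\mu$ and $\mu^\sharp$ have the same standardization because $k\ge2$. By Hoeffding's inequality there is an $A$ such that both standardized sums put mass $O(N^{-k})$ on $|x|>A\sqrt{\log N}$. Choose $r\ge A^2+2k+2$. On $|x|\le A\sqrt{\log N}$ the remainders are then $o(N^{-k}\phi)$. For large $N$ it follows that, on this interval,

$$f_N\ge\phi/2,\qquad |f_N-f_N^\sharp|\le CN^{(1-k)/2}(1+|x|)^C\phi.$$

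Integrating $(f_N-f_N^\sharp)^2/f_N$ and adding the tail masses gives $H^2(P,P^\sharp)=O(N^{1-k})$. In the same way, $H^2(\tilde P,\tilde P^\sharp)=O(N^{1-l})$. Now (1) gives $\liminf\mathcal R/N\ge E$. Let $E\uparrow E_{k,l}$.

**Positivity and strict decrease.** Optimizing over a constant multiple of $p$ shows that the least value of $\max|e^wp/q-1|$ is $\tanh E_{k,l}$. Chebyshev's theorem for weighted rational approximation [22, Ch. II] states that this minimum is attained. It also states that, for a minimizer in lowest terms, the error reaches its maximum modulus with alternating signs at no fewer than $2+\max(k+\deg q,\ l+\deg p)$ points.

Since $e^{-w}$ is not rational, attainment gives $E_{k,l}>0$. The derivative of $e^wp/q$ vanishes only at zeros of $pq+p'q-pq'$, a nonzero polynomial of degree $\deg p+\deg q$. There are thus at most $2+\deg p+\deg q$ alternation points, which forces $\deg p=k$ and $\deg q=l$. A minimizer for $(k,l)$ therefore cannot be a minimizer for $(k+1,l)$ or for $(k,l+1)$. ∎

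## Appendix C: Bounds uniform in the degrees

This appendix proves Theorem 2. The case $l=0$ is obtained by omitting the reverse data.

**Lower bound.** The polynomial

$$h(u)=\frac{n!}{k!\,l!}\int_0^ut^k(1-t)^l\,dt=\sum_{j=k+1}^nh_ju^j$$

satisfies $h(1+y)=1+O(y^{l+1})$. The absolute values of its coefficients sum to at most $8^n$, and the same holds for $h(1+y)-1$.

Put $s=\epsilon/(2n+2)$ and $\tau=\tanh(s/2)$, so that $cs\le\tau<1$. Let $\pi_\pm$ have mass $1/2$ at $0$ and mass $\pm1/2$ at $s$. Define

$$\nu=\pi_+^{*n},\qquad \nu^\sharp=\nu+\delta\sum_jh_j\tau^{-j}\,\pi_-^{*j}*\pi_+^{*(n-j)},\qquad\delta=(c_1/n)^n.$$

Each convolution in the sum has mass zero and is dominated in modulus by $\nu$. For small $c_1$ we have $\delta\le(\tau/8)^n$, so $\nu^\sharp$ is a probability law. Moreover,

$$Z_{\nu^\sharp}(z)=Z_\nu(z)\big[1+\delta h(u(z))\big],\qquad u(z)=\tanh(sz/2)/\tau.$$

Let $g(w)=2\epsilon^{-1/2}\sin(2\pi w/\epsilon)$ on $[0,\epsilon/2]$, and let $g=0$ elsewhere. Let $\rho$ have density $g^2$, and put

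$$\kappa=\rho*\pi_+,\qquad \chi=\tau^{-1}\,\frac{d(\rho*\pi_-)}{d\kappa}.$$

Then $Z_{\chi\kappa}/Z_\kappa=u$. Writing $g_s=g(\cdot-s)$, we have

$$\int\chi^2d\kappa=\frac1{2\tau^2}\int\frac{(g^2-g_s^2)^2}{g^2+g_s^2}\le\frac1{\tau^2}\int(g-g_s)^2\le\frac{s^2}{\tau^2}\int g'^2\le C.$$

The laws $\mu=\kappa*\nu$ and $\mu^\sharp=\kappa*\nu^\sharp$ are supported in $[0,\epsilon]$. The corresponding free energies differ by $N\log(1+\delta)$. Use (2) with background $\kappa^{*N}$, and Lemma 2 with $\omega=\nu$:

$$H^2(P,P^\sharp)\le N^2\delta^2C^n(n/N)^{k+1}\le\delta^2(4C)^n(n/N)^{k-1}.$$

Under $\tilde\kappa$, the function $\chi-1$ has mean $u(1)-1=0$ and variance at most $e^\epsilon C$. Its associated ratio is $y=u(1+z)-1$, and

$$Z_{\tilde\nu^\sharp}=Z_{\tilde\nu}\Big[1+\frac\delta{1+\delta}\big(h(1+y)-1\big)\Big].$$

The same argument gives $H^2(\tilde P,\tilde P^\sharp)\le\delta^2C^n(n/N)^{l-1}$. The constants $C$ do not depend on $c_1$. Under the hypotheses of (i), the expression under the root in (1) is at most $2(c_1^2C)^n$, which is below $1/4$ for small $c_1$. Hence $\mathcal R\ge N\delta/8$.

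**Upper bound.** The Padé polynomials of $e^{-w}$ [23] are

$$p(w)=\sum_{j=0}^k\frac{\binom kj}{\binom{k+l}j}\frac{(-w)^j}{j!},\qquad q(w)=\sum_{j=0}^l\frac{\binom lj}{\binom{k+l}j}\frac{w^j}{j!}.$$

They satisfy

$$q(w)e^{-w}-p(w)=\frac{(-1)^{k+1}w^n}{(n-1)!}\int_0^1t^l(1-t)^ke^{-tw}\,dt.$$

Put $X=\int p\,d\mu$ and $Y=\int q\,d\tilde\mu\ge1$. Then $|X-Z_\mu(1)Y|\le(C/n)^n$.

Since $(n/k)^k\le e^n$, and likewise for $l$, Lemma 1 estimates all the required coefficients of $\psi$ with mean maximum error $(C/n)^n$. For $j\le k$, the quantity $\int(-w)^jd\mu/j!$ is the $j$th coefficient of $\exp\sum_{i=1}^k\psi_iz^i$. On $|z|=r_0/2$, this exponent and its clipped estimate are bounded by $C_0$ and differ by at most $\max_i|\hat\psi_i-\psi_i|$.

Cauchy's inequality therefore gives an estimate $\hat X$ with mean error $(C/n)^n$. The reverse data similarly give $\hat Y$, which we raise to $1$ if it is smaller. Then

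$$\big|\hat X/\hat Y-Z_\mu(1)\big|\le|\hat X-X|+|\hat Y-Y|+|X-Z_\mu(1)Y|.$$

Clip $\hat X/\hat Y$ to $[e^{-\epsilon},1]$ and return $-N$ times its logarithm. This proves (ii). ∎

## Appendix D: The curved phase boundary

This appendix proves Theorem 3. The function $\Phi_\lambda(a,b)$ is homogeneous of degree one in $(a,b)$ and continuous for positive arguments. It tends to $\Phi_\lambda(a,0)=a\log\coth\lambda$ as $b\to0$. For $M_R=0$, the lower bound thus follows from the case $b>0$ by monotonicity, and the upper bound follows by taking $l=0$ below.

### 1. Upper bound

Fix $0<a'<a$ and $0<b'<b$. Put $k=\lfloor a'\log N\rfloor$, $l=\lfloor b'\log N\rfloor$ and $n=k+l$. Estimate $\psi_1,\dots,\psi_k$ and $\tilde\psi_1,\dots,\tilde\psi_l$ by Lemma 1.

Fix a countable list of members of the class whose coefficient vectors are dense among those of the class. Select the first member $P^\sharp$ whose distance from the estimates, in the maximum norm, is within $e^{-N}$ of the infimum. Return $\Delta F^\sharp$. The largest difference $\eta$ between these $n$ coefficients of $P$ and of $P^\sharp$ satisfies $\mathbb E\eta\le e^{-c\log^2N}$ for large $N$.

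Define

$$f=(\psi-\psi^\sharp)'\ \text{ for }\mathcal M,\qquad f=Z_\mu'Z_{\mu^\sharp}-Z_\mu Z_{\mu^\sharp}'\ \text{ for }\mathcal G.$$

In the second case $f=Z_\mu Z_{\mu^\sharp}(\psi-\psi^\sharp)'$ near $[0,1]$. By Appendix A, in both cases $f$ is analytic in $\Omega$ and uniformly bounded on compact subsets, and

$$|\Delta F-\Delta F^\sharp|\le CN\max_{[0,1]}|f|.$$

The first $k$ Taylor coefficients of $f$ at $0$ and the first $l$ at $1$ are at most $C^n\eta$ in modulus. The Hermite interpolant of these data is

$$J(z)=(z-1)^l\big[f(z)(z-1)^{-l}\big]_{0,k}+z^k\big[f(z)z^{-k}\big]_{1,l},$$

where $[\cdot]_{x,j}$ denotes the first $j$ terms of the Taylor series at $x$. Hence $|J|\le C^n\eta$ on any fixed compact set.

The function $\zeta=\tanh(\epsilon z/4)$ for $\mathcal M$, or $\zeta=\alpha z/(2+\alpha z)$ for $\mathcal G$, maps $\Omega$ conformally onto the unit disc. It maps $[0,1]$ onto $[0,\tanh\lambda]$. Fix $\lambda'>\lambda$ and put $v=\zeta\tanh\lambda'/\tanh\lambda$.

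On $|v|\le1$, the function $f-J$ is analytic and bounded by $C+C^n\eta$. It has zeros of orders at least $k$ and $l$ at $v=0$ and $v=\tanh\lambda'$. Divide by the corresponding Blaschke product and apply the maximum principle. At $v=\tanh t$, with $0\le t\le\lambda'$, this gives

$$|f-J|\le(C+C^n\eta)\,\tanh^k t\,\tanh^l(\lambda'-t).$$

Therefore

$$\mathcal R\le CNe^{-\Phi_{\lambda'}(k,l)}+NC^n\,\mathbb E\eta.$$

The last term decays faster than every power of $N$. Letting $(a',b',\lambda')\to(a,b,\lambda)$ proves the upper bound.

### 2. A function that is flat at both end points

Now fix $a'>a$, $b'>b$ and $t\in(0,\lambda)$. Put $k=\lceil a'\log N\rceil$, $l=\lceil b'\log N\rceil$ and $m=k+l+2$. Define

$$u_0=-\tanh t,\qquad u_1=\tanh(\lambda-t),\qquad B_j(u)=\frac{u-u_j}{1-u_ju},\qquad B=B_0^{k+1}B_1^{l+1}.$$

Let $\Pi$ be the principal part of $1/B$ at $u_1$. It is a rational function with real coefficients.

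We have $|B_j|\ge|u_j|$ on the imaginary axis. The same holds on the circle $|u|=r$ for some fixed $r\in(u_1,1)$ close to $1$. Thus $|B|\ge|B(0)|$ on the boundary $\Gamma$ of the half-disc $\{|u|<r,\ \operatorname{Re}u>0\}$, which encloses $u_1$ but not $u_0$. For $|u|=1$,

$$|\Pi(u)|=\left|\frac1{2\pi i}\oint_\Gamma\frac{dv}{B(v)(u-v)}\right|\le\frac C{|B(0)|}.$$

The function $h=B\Pi$ is therefore analytic on the closed unit disc and bounded there by $C/|B(0)|$. It satisfies

$$h=O\big((u-u_0)^{k+1}\big)\ \text{ at }u_0,\qquad h=1+O\big((u-u_1)^{l+1}\big)\ \text{ at }u_1.\tag{5}$$

Put $\delta=c_1|B(0)|$, with $c_1$ so small that $\delta|\Pi|\le1/2$ on the unit circle. Then $\delta|h|\le1/2$ on the disc, and in particular $\delta\le1/2$.

In each class we construct $P,P^\sharp$ such that

$$|\Delta F-\Delta F^\sharp|\ge\frac{cN\delta}m,\qquad H^2(P,P^\sharp)\le m^{Cm}N^{1-k},\qquad H^2(\tilde P,\tilde P^\sharp)\le m^{Cm}N^{1-l}.\tag{6}$$

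Since $m\log m=o(\log^2N)$, the root in (1) then tends to zero. Consequently,

$$\mathcal R\ge N^{1-a'\log\coth t-b'\log\coth(\lambda-t)-o(1)}.$$

Letting $(a',b')\to(a,b)$ and optimizing over $t$ gives the lower bound. It remains to prove (6).

### 3. The construction for adiabatic compression

Put $\sigma=1+\alpha z$ and $u=(\sigma-e^{2t})/(\sigma+e^{2t})$. This maps $\operatorname{Re}\sigma>0$ onto the unit disc and sends $z=0,1$ to $u_0,u_1$.

Let $A=d/2-1/4>1$. The function $\sigma^{-A}h$ is the Laplace transform of the real function

$$g(x)=\frac1{2\pi i}\int e^{\sigma x}\sigma^{-A}h\,d\sigma,\qquad x>0,$$

where the integral runs along any vertical line in $\operatorname{Re}\sigma>0$. The choice $\operatorname{Re}\sigma=1/x$ gives $|g(x)|\le Cx^{A-1}/|B(0)|$.

With $x=w/\alpha$, define $\nu^\sharp=\gamma_A+\delta e^{-x}g(x)\,dx$. For small $c_1$ we have $0\le\nu^\sharp\le2\gamma_A$. Its transform is $\sigma^{-A}(1+\delta h)$, so its mass is one by (5). The laws

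$$\mu=\gamma_{1/4}*\gamma_A=\gamma_{d/2},\qquad\mu^\sharp=\gamma_{1/4}*\nu^\sharp$$

define members of $\mathcal G$ whose free energies differ by $N\log(1+\delta)$.

By (2), $H(P,P^\sharp)\le NH(\gamma_K,\gamma_{N/4}*\nu^\sharp)$, where $K=A+N/4$. The second of these laws has transform $\sigma^{-K}(1+\delta h)$. Put $y=1-1/\sigma$. The disc $|y|<1$ corresponds to $\operatorname{Re}\sigma>1/2$, so (5) and Parseval's identity give

$$\delta h=\sum_{j>k}g_jy^j,\qquad\sum_jg_j^2\le1.$$

By the standard formulas for Laguerre polynomials [24], $\sigma^{-K}y^j$ is the transform of the measure with density $\binom{K+j-1}j^{-1}L_j^{(K-1)}(x)$ relative to $\gamma_K$. These densities are orthogonal in $L^2(\gamma_K)$, with squared norms $\binom{K+j-1}j^{-1}$. The $\chi^2$ divergence is therefore

$$\sum_{j>k}g_j^2\binom{K+j-1}j^{-1}\le\binom{K+k}{k+1}^{-1}\le(4m/N)^{k+1}.$$

Tilting changes the scale to $\alpha/(1+\alpha)$ and replaces $\delta h$ by $\delta(h-1)/(1+\delta)$, evaluated at $1+z$. This function is bounded by one and vanishes to order $l+1$ at $z=0$. The same calculation gives $(4m/N)^{l+1}$, and (6) follows.

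### 4. The construction for mixtures

Consider the Chebyshev–Markov rational function $T$ and a perturbation of it:

$$T=B+1/B,\qquad T^\sharp(u)=T(u)+\delta\big[\Pi(u)+\Pi(1/u)\big].$$

They can be written over a common denominator of degree $2m$, with numerators of degree at most $2m$. On the unit circle both are real, and $|T^\sharp-T|\le1$.

Along the upper semicircle, the argument of $B$ increases from $0$ to $m\pi$. Hence $T$ takes the values $2$ and $-2$ alternately at $m+1$ points. Both functions therefore have $m$ zeros on the open upper semicircle, which we denote by $e^{i\theta_j}$ and $e^{i\theta_j^\sharp}$. Together with their conjugates, these are all the zeros of the numerators.

Put $u=\tanh(\epsilon z/4-t)$, which sends $z=0,1$ to $u_0,u_1$. Direct calculation gives

$$u^2-2u\cos\theta+1=(1+u)^2\Big[\sin^2\frac\theta2+e^{4t}e^{-\epsilon z}\cos^2\frac\theta2\Big].$$

To an angle $\theta$ assign a particle whose work is $\epsilon$ with probability $p$ and $0$ otherwise, where $p/(1-p)=e^{4t}\cot^2(\theta/2)$. Let $\nu$ and $\nu^\sharp$ be the laws of the total work of the blocks of $m$ particles assigned to $(\theta_j)$ and $(\theta_j^\sharp)$.

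By the last identity, $Z_{\nu^\sharp}/Z_\nu$ is a constant multiple of $T^\sharp/T$. Both ratios equal one at $z=0$, so

$$\frac{Z_{\nu^\sharp}}{Z_\nu}=1+\delta\,\frac{h+B\,\Pi(1/u)}{1+B^2}=\begin{cases}1+O(z^{k+1}),&z\to0,\\ 1+\delta+O\big((z-1)^{l+1}\big),&z\to1.\end{cases}\tag{7}$$

Build $P$ from $G=\lfloor N/(2m)\rfloor$ blocks with law $\nu$ and $D=N-Gm\ge N/2$ background particles with $p=1/2$. Build $P^\sharp$ in the same way from $\nu^\sharp$. By (7), the free energies differ by $G\log(1+\delta)$.

We treat the two directions together, tilting all laws in the reverse case. The background law $\kappa$ has parameter $p_0=1/2$ or $p_0=1/(1+e^\epsilon)$. Take $\chi=w/\epsilon-p_0$ in Lemma 2. Then $y$ has a simple zero at $z=0$, and a particle with parameter $p$ has transform

$$Z_\kappa\Big[1+\frac{p-p_0}{p_0(1-p_0)}\,y\Big].$$

Thus $(Z_{\nu^\sharp}-Z_\nu)/Z_\kappa^m$ is a polynomial in $y$ of degree at most $m$, with coefficients bounded by $C^m$. By (7), it vanishes to order $k+1$ in the forward case and to order $l+1$ in the reverse case.

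At a zero of $T$ we have $B=\pm i$, whereas $B$ is real at $u=\pm1$. Since $|B'|\le Cm$ on the unit circle, it follows that $c/m\le\theta_j\le\pi-c/m$. Every particle of $\nu$ therefore has $\min(p,1-p)\ge c/m^2$, both before and after tilting. Hence

$$\omega=(c/m^2)^m\kappa^{*m}\le\nu.$$

Lemma 2 now applies with coefficients $|g_j|\le(Cm^2)^m$. Together with (2), it gives (6). ∎
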